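\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\MTL}{\mathrm{MTL}_\infty}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\fin}{\vdash_{\mathrm{fin}}}
\newcommand{\D}{\Diamond}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\sN}{\mathsf N}

\title{Induction and the infinitary axiom\\ of a metric temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metric temporal logics $\MTL$ and $\MTL^2$ of Baratella and Masini derive an induction schema from an infinitary cofinality axiom. Their temporal operators are future boxes over nonsingular intervals with integer endpoints. We show that, even for purely temporal formulas, the axiom can be replaced neither by induction nor by any set of valid temporal schemas in boundedly many letters. Moreover, for every nonempty class of time flows, the unlabelled one-dimensional logic has no axiomatization by finitary schematic rules in boundedly many letters. This applies in particular to the rationals and to the reals. On the positive side, the finitary part of $\MTL$ proves every valid temporal formula once we add induction and a single rule that introduces a fresh letter recurring with period two.
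\end{abstract}

\section{Introduction}

Induction is the usual means of telling a temporal calculus that every future instant is reached after finitely many steps. In linear temporal logic over the natural numbers, and in propositional dynamic logic \cite{kp}, it suffices for completeness. Kikot, Shapirovsky and Zolin \cite{ksz} gave a general explanation: if the models of a modal logic admit definable filtration, then induction and two elementary axioms axiomatize its expansion by a transitive closure operator.

Baratella and Masini take a different route in their labelled calculus $\MTL$ \cite{bm1} and in its two-dimensional version $\MTL^2$ \cite{bm2}. Time is a dense ordering, a function $f$ advances it by one unit, and there is an infinitary \emph{cofinality axiom} $\bigvee_{m\in\omega}(x<f^m(c))$. This axiom makes $\Box_{[0,\infty[}$ the transitive closure of $\Box_{[0,1]}$. They show that the schema
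\[
\Ind:\qquad a\land\Box_{[0,\infty[}(a\to\Box_{[0,1]}a)\to\Box_{[0,\infty[}a
\]
is provable with the axiom and unprovable without it.

We ask the converse question. \emph{As far as temporal formulas are concerned, does the cofinality axiom give anything more than induction?}

It does. Suppose that $n$ events recur, each after exactly one time unit. Their order within a unit is then an invariant. A formula can read this order next to an isolated event, but not in the middle of a long periodic stretch, so the invariant cannot be used in $\Ind$. From this we obtain valid formulas $\kappa_n$ such that, for $n>2^k$, no valid schemas in $k$ letters yield $\kappa_n$ over the finitary part of the calculus. The same holds in each of the two dimensions of $\MTL^2$.

The construction also bears on the unlabelled system discussed in \cite{bm2}, which is a fragment of Metric Interval Temporal Logic \cite{afh}. For no nonempty class of time flows can this system be axiomatized by finitary schematic rules in boundedly many letters. We allow infinitely many rules, and we allow rules that preserve validity without preserving truth in a model. This gives a precise basis to the doubt about Hilbert style formulations expressed in the final remarks of \cite{bm2}.

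We then identify what induction lacks, in the one-dimensional case. A temporal formula is valid on all time flows if and only if it is finitarily provable from induction under the assumption that a fresh letter recurs with period two. Period one is not enough.

The closest results that we know of are the following. Schobbens, Raskin and Henzinger \cite{srh} axiomatized Metric Interval Temporal Logic in a richer language, with \emph{until} and \emph{since}. Agnew, Gutierrez-Hougardy, Harding, Shapirovsky and West \cite{aghsw} proved that the modal logic of the symmetric relation $|x-y|>1$ on the reals has no axiomatization in finitely many letters. Our negative result concerns a different logic and a different obstruction, which survives the addition of the whole first order theory of the ordering axioms, and of admissible rules.

Several of our tools have precedents. Applying the pigeonhole principle to a substitution is a classical way of refuting finite axiomatizability; see \cite{mss}. Periodic models on which metric formulas become trivial were used by Hirshfeld and Rabinovich \cite{hr} to prove inexpressibility results. Rules with a fresh letter go back to Gabbay \cite{gab}, and marking unit intervals by an auxiliary letter is a familiar device in real-time logic. The reachability argument in Lemma~\ref{types} is the standard use of induction, as in \cite{kp,ksz}.

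Section~\ref{syn} fixes the language and the models, and Section~\ref{cal} the deductive systems. The negative results are proved in Section~\ref{neg} and the completeness theorem in Section~\ref{pos}.

\section{Syntax and semantics}\label{syn}

\subsection{Syntax}

The letter $I$ ranges over open, closed and half-open intervals with endpoints $m<m'$, where $m\in\omega$ and $m'\in\omega\cup\{\infty\}$. \emph{Formulas} are built from countably many propositional letters by means of $\bot$, $\to$ and the operators $\D_I$. The other connectives and $\Box_I=\neg\D_I\neg$ are abbreviations. These are the temporal formulas of $\MTL$. We put
\[
\Box^*=\Box_{[0,\infty[},\quad \D^*=\D_{[0,\infty[},\quad \D^+=\D_{]0,\infty[},\quad
\nx\alpha=\Box_{]0,1[}\neg\alpha\land\D_{]0,1]}\alpha .
\]
A \emph{substitution} $\sigma$ simultaneously replaces letters by formulas, and $\sigma\alpha$ is an \emph{instance} of $\alpha$.

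\subsection{Semantics}

A \emph{weak flow} is a structure $(M,<,0,g)$, where $<$ is a dense linear ordering with least element $0$, and $g:M\to M$ is strictly increasing with $x<gx$ for all $x$. It is a \emph{flow} if the points $g^m0$ are cofinal. In a flow, the points $g^mx$ are cofinal for every $x$. Flows are the time flows of \cite{bm1,bm2}. The main examples are the nonnegative rationals $\mathbf Q$ and the nonnegative reals $\mathbf R$, with $gx=x+1$.

A \emph{model} $\mathcal M$ is a weak flow together with a set of points for each letter. The \emph{window} $I(x)$ is the interval from $g^mx$ to $g^{m'}x$, with endpoints included as in $I$; it is unbounded above if $m'=\infty$. We let $\mathcal M,x\models\D_I\alpha$ if $\alpha$ is true at some point of $I(x)$. Thus $\nx\alpha$ is true at $x$ exactly when $gx$ is the first point after $x$ at which $\alpha$ is true. Truth at $x$ depends only on the final segment beginning at $x$, which is again a model.

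We write $\mathcal M\models\alpha$ if $\alpha$ is true at all points. For a class $\mathcal K$ of flows, $\Log(\mathcal K)$ is the set of formulas $\alpha$ such that $\mathcal M\models\alpha$ for all models $\mathcal M$ on members of $\mathcal K$. A formula is \emph{valid} if it belongs to the logic of the class of all flows.

\begin{remark}
The definition does not require the range of $g$ to be a final segment. So a countable flow need not be isomorphic to $\mathbf Q$: on the nonnegative rationals, let $gx=x+1$ for $x<1$ and $gx=x+2$ otherwise. For this reason we do not use the reduction to $\mathbf Q$ stated in \cite{bm2}. Our negative results hold for every nonempty class of flows.
\end{remark}

\section{Deductive systems}\label{cal}

\subsection*{The finitary labelled calculus}

We read a labelled formula $t:\alpha$ as the first order formula that spells out the truth of $\alpha$ at $t$, with a unary predicate for each letter. Let $\Sigma$ be a set of formulas. We write $\Sigma\fin\alpha$ if $\forall x\,(x:\alpha)$ is provable in first order logic with equality from the axioms of weak flows and the sentences $\forall x\,(x:\sigma\gamma)$, for all $\gamma\in\Sigma$ and all substitutions $\sigma$.

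Under this reading the temporal rules of $\MTL$ are rules for bounded quantifiers. So $\fin$ represents the finitary part of $\MTL$, with cut and full equality reasoning, extended by the schemas in $\Sigma$. By the completeness and L\"owenheim--Skolem theorems, $\Sigma\fin\alpha$ if and only if $\mathcal M\models\alpha$ for every model $\mathcal M$ satisfying all instances of $\Sigma$, and it is enough to consider countable models.

\subsection*{Hilbert systems}

A \emph{rule} $\alpha_1,\dots,\alpha_l/\beta$ has finitely many premisses; axioms are the case $l=0$. A \emph{Hilbert system} is a possibly infinite set of rules. Its theorems form the least set of formulas closed under all instances $\sigma\alpha_1,\dots,\sigma\alpha_l/\sigma\beta$ of its rules. The system has \emph{width at most $k$} if no rule contains more than $k$ distinct letters. A finite list of schemas has finite width, even when the schemas have intervals as parameters.

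A rule is \emph{admissible} for $\Log(\mathcal K)$ if $\Log(\mathcal K)$ is closed under all its instances. If the theorems of a Hilbert system are exactly the members of $\Log(\mathcal K)$, then all its rules are admissible for $\Log(\mathcal K)$.

\section{Countermodel construction and incompleteness}\label{neg}

Throughout this section we fix $k\ge1$ and $n>2^k$. The letters $p_0,\dots,p_n,s$ are called \emph{basic}, and so are the formulas built from them.

\subsection{The formula $\kappa_n$}

We define:
\begin{align*}
\mathsf{lit}&=\Box_{[0,1[}s\land\Box_{[1,2[}\neg s,\\
\mathsf{ord}&=\D_{]0,1[}\big(s\land p_1\land\D_{]0,1[}(s\land p_2\land\dots\land\D_{]0,1[}(s\land p_n)\dots)\big),\\
\mathsf{good}&=p_0\land\mathsf{lit}\land\mathsf{ord},\qquad
\mathsf{bad}=p_0\land\mathsf{lit}\land\neg\mathsf{ord},\\
\mathsf{copy}&=\Box_{[0,1[}\textstyle\bigwedge_{i=0}^n(p_i\to\nx p_i),\\
\kappa_n&=\mathsf{good}\land\Box^*(p_0\land\neg\mathsf{bad}\to\mathsf{copy})\to\Box^*\neg\mathsf{bad}.
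\end{align*}
One may think of $s$ as a light that makes the order of the events $p_i$ visible. Then $\kappa_n$ says: if the events start in the right order, and are repeated unless seen in a wrong order, then they are never seen in a wrong order.

Let $E(x)$ mean that there are points $x<y_1<\dots<y_n<gx$ with $p_i$ true at $y_i$. In every model,
\begin{equation}\label{ord}
\text{if $\mathsf{lit}$ is true at $x$, then $\mathsf{ord}$ is true at $x$ if and only if $E(x)$.}
\end{equation}
Indeed, witnesses for $E(x)$ are witnesses for $\mathsf{ord}$, as $y_{i+1}<gx<gy_i$. Conversely, take witnesses $y_1<\dots<y_n$ for $\mathsf{ord}$. Then $x<y_1<gx$. If $y_i<gx$, then $y_{i+1}<g^2x$, and so $y_{i+1}<gx$ because $s$ is true at $y_{i+1}$.

\begin{lemma}\label{valid}
The formula $\kappa_n$ is valid.
\end{lemma}

\begin{proof}
Let its antecedent be true at a point $x$ of a flow, and put $x_m=g^mx$. We show by induction that $p_0$ is true at $x_m$ and $E(x_m)$ holds. For $m=0$ this follows from $\mathsf{good}$ and (\ref{ord}). If it holds for $m$, then $\mathsf{bad}$ is false at $x_m$ by (\ref{ord}), so $\mathsf{copy}$ is true there. Hence $x_{m+1}$ is the next point satisfying $p_0$, and $g$ maps witnesses for $E(x_m)$ to witnesses for $E(x_{m+1})$.

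By cofinality the $x_m$ are the only points from $x$ on that satisfy $p_0$, and $\mathsf{bad}$ is false at each of them.
\end{proof}

\subsection{The countermodels}

A \emph{grid} in a flow is a tuple $\bar t$ of points $t_0<t_1<\dots<t_n<gt_0$. By density, every point begins a grid. The $m$-th \emph{block} of the grid is $[g^mt_0,g^{m+1}t_0[$. Its \emph{cells} are the singletons $\{g^mt_j\}$ and the open intervals between consecutive ones.

We describe blocks by a symbol $O$ and by symbols $D_\pi$ (\emph{dark}) and $L_\pi$ (\emph{lit}), where $\pi$ is a permutation of $\{1,\dots,n\}$. A model \emph{spells} the word $w_0w_1\dots$ \emph{along} $\bar t$ if the following hold on the $m$-th block, for each $m$:
\begin{itemize}
\item[--] $p_0$ is true exactly at $g^mt_0$;
\item[--] if $w_m$ is $D_\pi$ or $L_\pi$, then $p_{\pi(j)}$ is true exactly at $g^mt_j$, for $1\le j\le n$; if $w_m=O$, then $p_1,\dots,p_n$ are false throughout;
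\item[--] $s$ is true throughout if $w_m$ is lit, and false throughout otherwise.
\end{itemize}
Nothing is required before $t_0$.

\begin{lemma}\label{cells}
If two models on flows spell the same word, then points in corresponding cells satisfy the same basic formulas.
\end{lemma}

\begin{proof}
Number the cells $C_0<C_1<\dots$. They cover the flow from $t_0$ on. The cell $C_i$ is a singleton for even $i$, and is nonempty and without endpoints for odd $i$. The function $g$ maps $C_i$ into $C_{i+2n+2}$.

Let $x\in C_i$. The window $I(x)$ contains the cells strictly between those of $g^mx$ and $g^{m'}x$ (all later cells, if $m'=\infty$). It meets the cell of one of its endpoints exactly when $i$ is odd or $I$ contains that endpoint, and it meets no other cells. So the indices of the cells met by $I(x)$ depend only on $i$ and $I$. The lemma follows by induction on formulas.
\end{proof}

Let $\pi_1,\pi_2,\dots$ list the transpositions of $\{1,\dots,n\}$, each infinitely often. Put
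\[
V_b=(D_{\pi_b})^b\,L_{\pi_b},\qquad W_b=V_bV_{b-1}\dots V_1\,OOO\dots\qquad(b\ge1).
\]
Let $\mathcal V$ consist of the ordering of \emph{all} rationals, with $gx=x+1$ and with the valuation that spells the two-way infinite word
\[
\dots V_3V_2V_1\,OOO\dots
\]
on the grid points $m+j/(n+1)$, $m\in\mathbb Z$. There is no least element, but truth is defined as before. The final segment of $\mathcal V$ that begins with $V_b$ is a model on a flow and spells $W_b$.

For a model $\mathcal P$ on a flow, let $\mathcal P+\mathcal V$ be the ordered sum, with $g$ acting on each summand separately and with all nonbasic letters false. It is a model on a weak flow. We call $\mathcal P$ \emph{steady along $\bar t$} if it spells $D_{\rm id}D_{\rm id}\dots$ along $\bar t$, and \emph{steady} if this holds for some grid.

\begin{lemma}\label{false}
Every flow carries a steady model $\mathcal P$ such that $\kappa_n$ is false at $0$ in $\mathcal P+\mathcal V$.
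\end{lemma}

\begin{proof}
Let $\mathcal P$ spell $L_{\rm id}D_{\rm id}D_{\rm id}\dots$ along a grid $\bar t$ with $t_0=0$. It is steady along $g\bar t$, and $\mathsf{good}$ is true at $0$. In the sum, $p_0$ is true exactly at the first points of blocks. At the first point of a lit block of $\mathcal V$ the formula $\mathsf{bad}$ is true, by (\ref{ord}). At the first point of any other block, $\mathsf{copy}$ is true. So the antecedent of $\kappa_n$ is true at $0$ and its consequent is false.
\end{proof}

Next we show that, deep inside a dark stretch, formulas do not see the permutation. The \emph{sort} of a point in a dark block is $i$ if $p_i$ is true there, and $\flat$ if no $p_i$ is. Let $U=\{0,\dots,n,\flat\}$. For bounded $I$ and $u\in U$, put
\[
R_I(u)=\begin{cases}U\setminus\{u\}&\text{if $u\ne\flat$ and $I$ has the form $]m,m+1[$,}\\ U&\text{otherwise.}\end{cases}
\]
The description of windows in the proof of Lemma~\ref{cells} gives the following fact.
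\begin{quote}
(W) If $[x,g^{m'}x]$ is covered by blocks carrying one and the same symbol $D_\pi$, and $x$ has sort $u$, then the set of sorts occurring in $I(x)$ is $R_I(u)$.
\end{quote}
To each basic formula $\alpha$ we assign a set $e(\alpha)\subseteq U$:
\begin{itemize}
\item[--] $e(p_i)=\{i\}$, $e(s)=e(\bot)=\emptyset$, and $e(\alpha\to\beta)=(U\setminus e(\alpha))\cup e(\beta)$;
\item[--] for bounded $I$, $e(\D_I\beta)=\{u:R_I(u)\cap e(\beta)\ne\emptyset\}$;
\item[--] for unbounded $I$, $e(\D_I\beta)$ is $U$ if $\beta$ is true somewhere in $\mathcal V$, and $\emptyset$ otherwise.
\end{itemize}
We say that $\alpha$ is \emph{generic} at a point $x$ of a dark block when $\alpha$ is true at $x$ if and only if the sort of $x$ is in $e(\alpha)$.

\begin{lemma}\label{generic}
Let $\alpha$ be a basic formula and let $\mathcal P$ be steady along $\bar t$.
\begin{enumerate}
\item[\rm(a)] For each $d$ and all sufficiently large $b$, $\alpha$ is generic in $\mathcal V$ on the first $d$ blocks of $V_b$.
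\item[\rm(b)] In $\mathcal P+\mathcal V$, $\alpha$ is generic at every point $x\ge t_0$ of $\mathcal P$.
\item[\rm(c)] If $\alpha$ is true in $\mathcal P+\mathcal V$ at some point $x\ge t_0$, then it is true somewhere in $\mathcal V$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) by induction on $\alpha$. Only $\alpha=\D_I\beta$ needs an argument.

(a) If $I$ is bounded, use (W) and the inductive assumption for the first $d+m'$ blocks, with $b\ge d+m'$. Let $I$ be unbounded. If $\beta$ is true at some point $y$ of $\mathcal V$, then for large $b$ we have $y\in I(x)$ for all $x$ in $V_b$. Otherwise $\alpha$ is false throughout $\mathcal V$.

Every dark block contains all sorts. So (a) implies that a formula $\beta$ with $e(\beta)\neq\emptyset$ is true somewhere in $\mathcal V$.

(b) If $I$ is bounded, use (W). Let $I$ be unbounded. If $\beta$ is true somewhere in $\mathcal V$, then $\alpha$ is true throughout $\mathcal P$. Otherwise $e(\beta)=\emptyset$. By the inductive assumption, $\beta$ is then false everywhere from $t_0$ on, and so is $\alpha$.

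(c) If $x$ lies in $\mathcal P$, then $e(\alpha)\ne\emptyset$ by (b), and the observation after (a) applies.
\end{proof}

\subsection{Splicing}

Seen through only $k$ formulas, the model $\mathcal P+\mathcal V$ can be imitated on the flow of $\mathcal P$.

\begin{proposition}\label{splice}
Let $\Phi$ be a finite set of formulas in the letters $a_1,\dots,a_k$, and let $\sigma$ send these letters to basic formulas. There is $b\ge1$ with the following property.

Let $\mathcal P$ and $\mathcal W$ be models on the same flow. Suppose that, along the same grid $\bar t$, $\mathcal P$ is steady and $\mathcal W$ spells $W_b$. Define a model $\mathcal A$ on that flow by
\[
\mathcal A,x\models a_i\iff
\begin{cases}\mathcal P+\mathcal V,x\models\sigma a_i&\text{if }x<t_0,\\
\mathcal W,x\models\sigma a_i&\text{if }x\ge t_0.\end{cases}
\]
Then, for all $\gamma\in\Phi$, we have $\mathcal A\models\gamma$ if and only if $\mathcal P+\mathcal V\models\sigma\gamma$.
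\end{proposition}

\begin{proof}
We may assume that $\Phi$ is closed under subformulas. Let $d\ge1$ bound the finite endpoints of the intervals occurring in $\Phi$.

Since $n>2^k$, two distinct elements of $\{1,\dots,n\}$ belong to exactly the same sets among $e(\sigma a_1),\dots,e(\sigma a_k)$. Let $\pi$ be their transposition, extended to $U$ by fixing $0$ and $\flat$. We have $R_I(\pi u)=\pi R_I(u)$. So, by induction on $\gamma\in\Phi$, each set $e(\sigma\gamma)$ is invariant under $\pi$.

Choose $b\ge d$ with $\pi_b=\pi$, so large that for every $\gamma\in\Phi$:
\begin{enumerate}
\item[(i)] $\sigma\gamma$ is generic in $\mathcal V$ on the first $d$ blocks of $V_b$;
\item[(ii)] each truth value taken by $\sigma\gamma$ in $\mathcal V$ is taken to the right of $V_b$.
\end{enumerate}
This is possible by Lemma~\ref{generic}(a) and the finiteness of $\Phi$.

Let $\mathcal P,\mathcal W,\bar t$ be given. Put $\mathcal N=\mathcal P+\mathcal V$ and $t^*=g^dt_0$. As all operators look to the future,
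\begin{equation}\label{late}
\mathcal A,x\models\gamma\iff\mathcal W,x\models\sigma\gamma\qquad(x\ge t_0,\ \gamma\in\Phi).
\end{equation}
The proposition follows from two claims about each $\gamma\in\Phi$.

\medskip\noindent\emph{Claim 1. The truth values taken by $\gamma$ in $\mathcal A$ from $t^*$ on are those taken by $\sigma\gamma$ in $\mathcal N$ from $t^*$ on.}

Both are the truth values taken by $\sigma\gamma$ in $\mathcal V$. For $\mathcal A$ this follows from (\ref{late}), Lemma~\ref{cells} and (ii). For $\mathcal N$ it follows from Lemma~\ref{generic}(c), applied to $\sigma\gamma$ and to its negation.

\medskip\noindent\emph{Claim 2. For $x<t^*$, we have $\mathcal A,x\models\gamma$ if and only if $\mathcal N,x\models\sigma\gamma$.}

First let $t_0\le x<t^*$. If $x$ has sort $u$ in $\mathcal P$, it has sort $\pi u$ in $\mathcal W$. By (\ref{late}), Lemma~\ref{cells} and (i), the left side means $\pi u\in e(\sigma\gamma)$. By Lemma~\ref{generic}(b), the right side means $u\in e(\sigma\gamma)$. These are equivalent by invariance.

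For $x<t_0$ we use induction on $\gamma$. Letters are covered by the definition of $\mathcal A$, and connectives are immediate. Let $\gamma=\D_I\beta$. As $g^dx<t^*$, the window $I(x)$ has the same part below $t^*$ in both models, and the rest of it is empty if $I$ is bounded and consists of all points from $t^*$ on otherwise. Apply Claim 2 for $\beta$ to the first part and Claim 1 for $\beta$ to the second.
\end{proof}

\begin{theorem}\label{schemas}
Let $\mathcal K$ be a nonempty class of flows, and let $\Sigma\subseteq\Log(\mathcal K)$ consist of formulas with at most $k$ letters each. If $n>2^k$, then $\Sigma\nvdash_{\rm fin}\kappa_n$. In particular, the valid formula $\kappa_3$ is not finitarily provable from $\Ind$.
\end{theorem}

\begin{proof}
Take $\mathcal P$ as in Lemma~\ref{false}, on a flow in $\mathcal K$. It suffices to show that $\mathcal P+\mathcal V\models\sigma\gamma$ for all $\gamma\in\Sigma$ and all $\sigma$. Nonbasic letters are false in this model, so we may replace them by $\bot$ in the values of $\sigma$. Apply Proposition~\ref{splice} with $\Phi=\{\gamma\}$, letting $\mathcal W$ spell $W_b$ along a grid along which $\mathcal P$ is steady. The model $\mathcal A$ lies on a flow in $\mathcal K$, so $\mathcal A\models\gamma$. Hence $\mathcal P+\mathcal V\models\sigma\gamma$.
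\end{proof}

\subsection{Admissible rules}

An admissible rule need not preserve truth in the single model $\mathcal A$. To deal with such rules we carry out the splicing by a substitution.

Take new letters $p_0',\dots,p_n',s'$. For a model $\mathcal B$, let $\mathcal B'$ be the model on the same flow in which each basic letter is interpreted as its primed copy is in $\mathcal B$, and all other letters are false.

\begin{lemma}\label{cert}
For each $b$ there is a formula $\zeta_b$, in basic, primed and further auxiliary letters, such that the following hold for every model $\mathcal B$ on a flow.
\begin{enumerate}
\item[\rm(a)] $\zeta_b$ is true at no more than one point. If it is true at $t_0$, then $t_0$ begins a grid along which $\mathcal B$ spells $W_b$ and $\mathcal B'$ is steady.
\item[\rm(b)] If $\mathcal B$ spells $W_b$ and $\mathcal B'$ is steady along the same grid $\bar t$, then the auxiliary letters can be interpreted by singletons so that $\zeta_b$ is true at $t_0$.
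\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the length of $V_b\dots V_1$. For $m\le r$ and $j\le n$ take an auxiliary letter $z_{m,j}$, and put $\ell_{m,j}=z_{m,j}\land\neg\D^+z_{m,j}$. This formula is true at no more than one point. We let $\zeta_b$ be the conjunction of three groups of formulas. The first consists of $\ell_{0,0}$, $\D_{]0,1[}\ell_{0,n}$ and
\[
\Box^*(\ell_{0,j}\to\D^+\ell_{0,j+1})\ \ (j<n),\qquad
\Box^*(\ell_{m,j}\to\nx\ell_{m+1,j})\ \ (m<r,\ j\le n).
\]
It holds at $t_0$ if and only if $t_0$ begins a grid $\bar t$ such that each $\ell_{m,j}$ is true exactly at $g^mt_j$. The second group is
\[
\Box^*\neg s',\qquad\Box_{[0,1[}(p_j'\leftrightarrow\ell_{0,j}),\qquad\Box^*(p_j'\to\nx p_j')\qquad(j\le n).
\]
Given the first group and cofinality, it says that $\mathcal B'$ is steady along $\bar t$.

For $m<r$, the $m$-th block is defined by $\neg\D^+\ell_{m,0}\land\D^+\ell_{m+1,0}$. The word $W_b$ prescribes for each $a\in\{p_1,\dots,p_n,s\}$ a finite union of grid points or blocks, all within the first $r$ blocks. Let $\delta_a$ be the disjunction of the formulas defining them. The third group consists of $\Box^*(p_0\leftrightarrow p_0')$ and the formulas $\Box^*(a\leftrightarrow\delta_a)$. Given the other two, it says that $\mathcal B$ spells $W_b$ along $\bar t$. Both assertions follow.
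\end{proof}

\begin{theorem}\label{hilbert}
Let $\mathcal K$ be a nonempty class of flows and let $n>2^k$. No Hilbert system of width at most $k$ whose rules are admissible for $\Log(\mathcal K)$ proves $\kappa_n$. Consequently, $\Log(\mathcal K)$ is not the set of theorems of any Hilbert system of finite width.
\end{theorem}

\begin{proof}
Let $\Theta$ be the set of basic formulas $\alpha\in\Log(\mathcal K)$ such that $\mathcal P+\mathcal V\models\alpha$ for all steady models $\mathcal P$ on flows in $\mathcal K$. By Lemma~\ref{false}, $\kappa_n\notin\Theta$. A derivation of $\kappa_n$ remains a derivation when all nonbasic letters are replaced by $\bot$. So it suffices to prove the following. Let $\alpha_1,\dots,\alpha_l/\beta$ be an admissible rule in the letters $a_1,\dots,a_k$, and let $\sigma$ send these letters to basic formulas. If $\sigma\alpha_1,\dots,\sigma\alpha_l\in\Theta$, then $\sigma\beta\in\Theta$.

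By admissibility, $\sigma\beta\in\Log(\mathcal K)$. It remains to verify $\sigma\beta$ in the sums.

We translate each basic formula $\alpha$ into a formula $\alpha^\circ$. The translation primes the letters and commutes with the connectives and with the bounded operators. For unbounded $I$, we let $(\D_I\alpha)^\circ$ be $\top$ if $\alpha$ is true somewhere in $\mathcal V$, and $\D_I\alpha^\circ$ otherwise. By induction, at every point $x$ of a model $\mathcal B$ on a flow,
\begin{equation}\label{circ}
\mathcal B,x\models\alpha^\circ\iff\mathcal B'+\mathcal V,x\models\alpha .
\end{equation}
Let $b$ be given by Proposition~\ref{splice} for $\sigma$ and $\Phi=\{\alpha_1,\dots,\alpha_l,\beta\}$. Define a substitution $\tau$ by
\[
\tau a_i=\big(\D^+\zeta_b\land(\sigma a_i)^\circ\big)\lor\big(\neg\D^+\zeta_b\land\sigma a_i\big).
\]

Let $\mathcal B$ be a model on a flow in $\mathcal K$, and let $\gamma\in\Phi$. If $\zeta_b$ is true nowhere in $\mathcal B$, then $\tau\gamma$ and $\sigma\gamma$ are equivalent in $\mathcal B$. Suppose instead that $\zeta_b$ is true at $t_0$. By Lemma~\ref{cert}(a), Proposition~\ref{splice} applies to $\mathcal P=\mathcal B'$ and $\mathcal W=\mathcal B$, and $\D^+\zeta_b$ is true exactly below $t_0$. By (\ref{circ}), $\tau a_i$ is true in $\mathcal B$ exactly where $a_i$ is true in the resulting model $\mathcal A$. Hence in this case
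\begin{equation}\label{tau}
\mathcal B\models\tau\gamma\iff\mathcal B'+\mathcal V\models\sigma\gamma .
\end{equation}
Since $\sigma\alpha_j\in\Theta$, in both cases $\mathcal B\models\tau\alpha_j$. Thus every $\tau\alpha_j$ is in $\Log(\mathcal K)$, and by admissibility so is $\tau\beta$.

Finally, let $\mathcal P$ be a model on a flow in $\mathcal K$ that is steady along $\bar t$. Define $\mathcal B$ on the same flow as follows. Its primed letters copy the basic letters of $\mathcal P$. Its basic letters spell $W_b$ along $\bar t$ and are false before $t_0$. Its auxiliary letters are given by Lemma~\ref{cert}(b). Then $\mathcal B\models\tau\beta$, and (\ref{tau}) yields $\mathcal P+\mathcal V\models\sigma\beta$.

The last assertion of the theorem follows from Lemma~\ref{valid}.
\end{proof}

\begin{remark}
Theorem~\ref{hilbert} applies to $\Log(\{\mathbf Q\})$ and to $\Log(\{\mathbf R\})$. It also holds for the logic of the \emph{finitely variable} models on $\mathbf R$, as used in \cite{afh}, in which each letter changes value finitely often on every bounded interval. It is enough to restrict $\mathcal P$ and $\mathcal B$ in the proof to such models. For $\mathcal B'$ is finitely variable whenever $\mathcal B$ is, the model of Lemma~\ref{false} is finitely variable, and the last model $\mathcal B$ is finitely variable whenever $\mathcal P$ is, all unmentioned letters being false.
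\end{remark}

\subsection{Two dimensions}

We use the notation of \cite{bm2}. A structure for $\MTL^2$ has an external flow and a separate internal model at each of its points. The constants $C$ and $c$ denote the external and the internal origin, and each dimension has its own cofinality axiom. An \emph{internal instance} of $\gamma$ is a sequent $\vdash T:t:\sigma\gamma$. An \emph{external instance} is a sequent $\vdash T:\sigma\gamma$, where $\sigma$ replaces letters by external temporal formulas and the operators of $\gamma$ are read externally. Let $\kappa_n^e$ result from $\kappa_n$ by replacing each letter $a$ with $c:a$.

\begin{corollary}
Let $\Sigma$ be a set of valid formulas with at most $k$ letters each, and let $n>2^k$. Add to $\MTL^2$ all internal and external instances of $\Sigma$.
\begin{enumerate}
\item[\rm(1)] If the internal cofinality axiom is removed, the valid sequent $\vdash C:c:\kappa_n$ is unprovable.
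\item[\rm(2)] If the external cofinality axiom is removed, the valid sequent $\vdash C:\kappa_n^e$ is unprovable.
\end{enumerate}
\end{corollary}

\begin{proof}
The two sequents are valid by Lemma~\ref{valid}. On structures built from weak flows, the rules preserve truth under all assignments, and all axioms other than the cofinality axioms are true. Let $\mathcal N=\mathcal P+\mathcal V$ be the model in the proof of Theorem~\ref{schemas}.

(1) Take $\mathbf Q$ as external flow and $\mathcal N$ as the internal model at every point. The external instances hold because $\Sigma$ is valid, and the internal ones by the choice of $\mathcal N$. The given sequent fails.

(2) Take the weak flow of $\mathcal N$ as external flow and $\mathbf Q$ as every internal flow. In the internal model at $x$, make a letter true everywhere if it is true at $x$ in $\mathcal N$, and false everywhere otherwise. The internal instances hold because $\Sigma$ is valid. Windows are nonempty, so $t:\eta$ is true at $x$ exactly when $\eta$ with its temporal operators erased is true at $x$ in $\mathcal N$. Thus every external instance reduces to an instance of $\Sigma$ in $\mathcal N$, and holds. Likewise $\kappa_n^e$ reduces to $\kappa_n$, and fails at the origin.
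\end{proof}

\section{The metronome rule and completeness}\label{pos}

For a letter $q$, put
\[
\mu(q)=q\land\Box^*\big(q\to\Box_{]0,2[}\neg q\land\D_{]0,2]}q\big).
\]
The \emph{metronome rule} infers $\alpha$ from $\mu(q)\to\alpha$, provided that $q$ does not occur in $\alpha$. It preserves validity: given a point $x$ of a flow, we can make $q$ true exactly at the points $g^{2m}x$. Because of its side condition it is not a rule in the sense of Section~\ref{cal}.

We show that one application of this rule, after finitary reasoning from $\Ind$, gives every valid formula. Until Theorem~\ref{complete}, we fix a countable model $\mathcal M$ that satisfies all instances of $\Ind$ and in which $\mu(q)$ is true at $0$.

\subsection{Blocks}

If $q$ is true at a point $x$ of $\mathcal M$, then the next point satisfying $q$ is $g^2x$. A \emph{tick} is a point satisfying $q\lor\nx q$. Let $a$ be a tick. Within $\bigcup_m[a,g^ma]$, the letter $q$ is true exactly at every second one of the points $g^ma$. As $g$ is injective, the ticks in this union are exactly the points $g^ma$.

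In this section a \emph{block} is an interval $B=[a,ga[$ where $a$ is a tick. Distinct blocks are disjoint, so they are linearly ordered. Each block $B$ is immediately followed by the block $B^+=[ga,g^2a[$, and $g$ maps $B$ into $B^+$. The formula $o=\D_{]0,1]}q$ is constant on each block and has opposite values on $B$ and $B^+$. Some points of $\mathcal M$ may belong to no block.

\begin{lemma}\label{blockind}
Let $\theta$ be a formula, and call a block clean if $\theta$ is false throughout it. Suppose that $B$ is clean, and that $C^+$ is clean whenever $C\ge B$ is clean. Then $\theta$ is false at every point from $\min B$ on.
\end{lemma}

\begin{proof}
First, $\D_{[0,2]}q$ is true everywhere. It is true at $0$. If $q$ is true at $a\in[x,g^2x]$ and $y\in[x,gx]$, then $[y,g^2y]$ contains $a$ when $y\le a$, and contains $g^2a$ when $a<y$. So $\Ind$ applies.

Now let $\eta=\Box_{[0,3]}\neg\theta$. It is true at $\min B$. Suppose that it is true at $x\ge\min B$, and pick a tick $a\in[x,g^2x]$. The block of $a$ lies within $[x,g^3x]$, so it is clean, and so are its iterated successors. Hence $\theta$ is false on $[x,g^ma]$ for every $m$, and in particular on $[x,g^4x]$. So $\Box_{[0,1]}\eta$ is true at $x$. Apply $\Ind$ to $\eta$ at $\min B$.
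\end{proof}

As a special case we get:
\begin{quote}
($*$) A formula that is true at some point from $\min B$ on is true at a point of some block $C\ge B$.
\end{quote}

\emph{Block formulas} are built from letters by the connectives and by six operators $\mathsf S$, $\sN_<$, $\sN_\le$, $\sN_\ge$, $\sN_>$, $\mathsf F$. At a point $x$ of a block $B$:
\begin{itemize}
\item[--] $\mathsf S\psi$ is true if $\psi$ is true at some $y\in B$ with $y>x$;
\item[--] $\sN_{\bowtie}\psi$ is true if $\psi$ is true at some $y\in B^+$ with $y\bowtie gx$;
\item[--] $\mathsf F\psi$ is true if $\psi$ is true at a point of some block $C>B$.
\end{itemize}
These clauses also make sense in a \emph{partitioned} model. By this we mean a model on a flow that is divided into consecutive convex sets $B_0<B_1<\dots$ with $g(B_i)\subseteq B_{i+1}$, which serve as its blocks.

\begin{lemma}\label{trans}
\begin{enumerate}
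\item[\rm(a)] For every formula there is a block formula equivalent to it both on the blocks of $\mathcal M$ and in all partitioned models.
\item[\rm(b)] On the blocks of $\mathcal M$, every block formula is equivalent to a formula.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\sN^0_>\psi=\mathsf S\psi$ and $\sN^0_\ge\psi=\psi\lor\mathsf S\psi$. For $m\ge1$, let $\sN^m_{\bowtie}\psi$ be $(\sN_\le)^{m-1}\sN_{\bowtie}\psi$ if $\bowtie$ is $<$ or $\le$, and $(\sN_\ge)^{m-1}\sN_{\bowtie}\psi$ otherwise. Since $g$ is increasing, $\sN^m_{\bowtie}\psi$ says at $x\in B$ that $\psi$ is true at some $y\bowtie g^mx$ in the $m$-th successor of $B$.

Let $I$ have endpoints $m<m'$. Let $\rhd$ be $\ge$ if $m\in I$ and $>$ otherwise. Let $\lhd$ be $\le$ if $m'\in I$ and $<$ otherwise. We recursively replace $\D_I\psi$ by
\[
\sN^m_\rhd\psi\lor\bigvee_{m<j<m'}(\sN^j_\le\psi\lor\sN^j_>\psi)\lor\sN^{m'}_\lhd\psi
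\]
if $m'$ is finite, and by $\sN^m_\rhd\psi\lor\sN^m_\ge\mathsf F\psi$ if $m'=\infty$. These formulas inspect the window block by block. For an unbounded window in $\mathcal M$, ($*$) shows that the points outside all blocks can be ignored.

(b) Put
\begin{align*}
\D^=_I\psi&=(o\land\D_I(o\land\psi))\lor(\neg o\land\D_I(\neg o\land\psi)),\\
\D^{\ne}_I\psi&=(o\land\D_I(\neg o\land\psi))\lor(\neg o\land\D_I(o\land\psi)).
\end{align*}
For $x\in B$ we have $[x,gx]\subseteq B\cup B^+$ and $[gx,g^2x]\subseteq B^+\cup B^{++}$. So $\mathsf S,\sN_<,\sN_\le,\sN_\ge,\sN_>$ are expressed by
\[
\D^=_{]0,1]},\quad\D^{\ne}_{[0,1[},\quad\D^{\ne}_{[0,1]},\quad\D^{\ne}_{[1,2]},\quad\D^{\ne}_{]1,2]}
\]
respectively. Since $\min B^+\in[x,gx]$, it follows from ($*$) that $\mathsf F$ is expressed by $\D^{\ne}_{[0,1]}\D^*$.
\end{proof}

\subsection{Completeness}

Let $\Psi$ be a finite set of block formulas, closed under subformulas. For a point $x$ of a block of $\mathcal M$, let $\chi(x)$ be the set of members of $\Psi$ true at $x$. Let $\nu(x)$ consist of those members of $\chi(x)$ that have the form $\sN_{\bowtie}\psi$. The \emph{type} of a block records the values that $\chi$ takes on it, and the values that $\nu$ takes on it more than once. There are finitely many types. We write $T\rightsquigarrow T'$ if some block $B$ has type $T$ while $B^+$ has type $T'$.

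\begin{lemma}\label{types}
Let $B$ and $C$ be blocks of $\mathcal M$.
\begin{enumerate}
\item[\rm(a)] If they have the same type, there is a strictly increasing $h:B\to C$ with $\nu(hx)=\nu(x)$ for all $x\in B$.
\item[\rm(b)] If $B<C$, there is a nonempty $\rightsquigarrow$-path from the type of $B$ to that of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Within a block, each formula $\sN_<\psi$ or $\sN_\le\psi$ is true on a final segment, and each formula $\sN_\ge\psi$ or $\sN_>\psi$ on an initial segment. So the fibres of $\nu$ in a block are convex. The order of two fibres can be read off from any formula on which their values differ. Hence $\nu$ takes the same values, in the same order, on $B$ and on $C$.

A fibre in $B$ is a singleton if and only if the corresponding fibre in $C$ is. A fibre in $C$ that is not a singleton is a nontrivial dense ordering, so every countable linear ordering embeds into it. We can therefore define $h$ fibre by fibre.

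(b) Each value of $\chi$ is described by a conjunction $\xi$ of members of $\Psi$ and their negations. It is taken on a block exactly when $\xi\lor\mathsf S\xi$ is true at its first point. If $\xi'$ describes a value of $\nu$, the same test with $\xi=\xi'\land\mathsf S\xi'$ tells whether that value is taken more than once.

Ticks are definable. So by Lemma~\ref{trans}(b) there is a formula $\theta$ that is true exactly at the first points of those blocks whose type is not reachable from the type of $B$ by a nonempty path. Apply Lemma~\ref{blockind} to $\theta$ and $B^+$.
\end{proof}

\begin{theorem}[Completeness]\label{complete}
Let $q$ be a letter not occurring in $\alpha$. Then $\alpha$ is valid if and only if $\Ind\fin\mu(q)\to\alpha$.
\end{theorem}

\begin{proof}
If $\Ind\fin\mu(q)\to\alpha$, then $\alpha$ is valid, because $\Ind$ is valid and the metronome rule preserves validity.

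Otherwise $\mu(q)\land\neg\alpha$ is true at some point of a countable model of all instances of $\Ind$. Passing to a final segment, we get a model $\mathcal M$ as above in which $\alpha$ is false at $0$. Let $\Psi$ be the set of subformulas of the block formula that Lemma~\ref{trans}(a) associates with $\alpha$.

Let $\mathsf F\psi\in\Psi$. This formula is constant on each block. We say that a type \emph{promises} $\psi$ if $\mathsf F\psi$ is true on the blocks of that type, and \emph{realizes} $\psi$ if $\psi$ is true somewhere on them. Whenever $T\rightsquigarrow T'$,
\begin{equation}\label{promise}
\text{$T$ promises $\psi$}\iff\text{$T'$ realizes or promises $\psi$.}
\end{equation}
By Lemma~\ref{types}(b), from each type that promises $\psi$ there is a nonempty path to a type that realizes it.

Let $T_0$ be the type of the block $B_0=[0,g0[$. We build an infinite path $T_0\rightsquigarrow T_1\rightsquigarrow\cdots$ in rounds. In each round we first append an arbitrary edge. Then, for each $\mathsf F\psi\in\Psi$ in turn, if the last type promises $\psi$, we append a nonempty path to a type realizing it. We obtain
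\begin{equation}\label{fulfil}
\text{$T_i$ promises $\psi$}\iff\text{$T_j$ realizes $\psi$ for some $j>i$.}
\end{equation}
From right to left this follows from (\ref{promise}). Conversely, a promise that was never realized would persist by (\ref{promise}), and a later round would realize it.

For each $i$ choose a block $C_i$ of type $T_i$ such that $C_i^+$ has type $T_{i+1}$, and put $B_{i+1}=C_i^+$. Then $B_i$ and $C_i$ have the same type. Let $h_i:B_i\to C_i$ be given by Lemma~\ref{types}(a). Let $\mathcal M'$ be the ordered sum of disjoint copies of $B_0,B_1,\dots$, with the letters interpreted as in $\mathcal M$ and with
\[
g'x=g(h_ix)\in B_{i+1}\qquad(x\in B_i).
\]
Each $B_i$ is dense, with a least and without a greatest element, so the sum is dense. The function $g'$ is strictly increasing and maps each summand into the next. Hence $\mathcal M'$ is a partitioned model on a flow.

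We show by induction that each member of $\Psi$ has the same value at $x\in B_i$ in $\mathcal M'$ as in $\mathcal M$. Letters, connectives and $\mathsf S$ are immediate, and $\mathsf F$ is covered by (\ref{fulfil}). By the inductive assumption, $\sN_{\bowtie}\psi$ is true at $x$ in $\mathcal M'$ exactly when $\psi$ is true in $\mathcal M$ at some $y\in C_i^+$ with $y\bowtie g(h_ix)$. This means that $\sN_{\bowtie}\psi\in\nu(h_ix)$, and $\nu(h_ix)=\nu(x)$.

By Lemma~\ref{trans}(a), $\alpha$ is false at $0$ in $\mathcal M'$. So $\alpha$ is not valid.
\end{proof}

\begin{remark}
The theorem fails for period one, that is, with $q\land\Box^*(q\to\nx q)$ in place of $\mu(q)$. Take $k=1$ and $n=3$ in the proof of Theorem~\ref{schemas}, and interpret $q$ as $p_0$ in $\mathcal P+\mathcal V$. All instances of $\Ind$ still hold and the period one formula is true at $0$, but $\kappa_3$ is false there.
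\end{remark}

\section{Final remarks}

Our two kinds of result have a common explanation. The order of events within a time unit can be read when that unit can be told apart from the next one. The letter $s$ makes this possible only now and then, and the countermodels of Section~\ref{neg} change the order where it cannot be read. A metronome of period two makes it possible throughout, and then induction suffices.

The negative results depend on the language of \cite{bm1,bm2}. With \emph{until}, or with intervals shorter than one unit, formulas can distinguish orders of events inside a dark stretch, and Lemma~\ref{generic} fails. We make no claim about those languages.

We leave two questions open. The first is whether $\Ind$ together with all the schemas $\kappa_n$ yields every valid formula over the finitary calculus. The second is whether the formulas true in all models on weak flows have a Hilbert system of finite width. Theorem~\ref{hilbert} does not settle this, since the formulas $\kappa_n$ are not among them.

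\end{document}
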